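# Orthonormal Perturbations of Viscosity Algorithms for Split Feasibility Problems and the Convergence of Orthogonal Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity algorithm of Duan, Zheng and Zhao tolerates perturbations $\beta_n\nu_n$ with bounded directions $\nu_n$ and summable sizes $\beta_n$. We ask how large the sizes may be when the directions are orthonormal. We study consistent split feasibility problems in Hilbert spaces, under the usual conditions on the parameters.

For nonincreasing sizes, the algorithm converges strongly on every problem if and only if a blockwise Rademacher–Menshov condition holds. For the viscosity parameters $1/(n+2)$, the condition is $\beta_n=o(1/(\sqrt n\log n))$. Again for nonincreasing sizes, the CQ algorithm converges weakly on every problem if and only if $\sum\beta_n^2\log^2(n+2)<\infty$.

For arbitrary sizes, we give an exact criterion on the class of boundedly linearly regular problems. On this class, convergence is preserved for all admissible viscosity parameters if and only if $\sum\beta_n\varphi_n$ converges almost everywhere for every orthonormal system $\{\varphi_n\}$. An example shows that regularity cannot be dropped here.

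**Keywords:** split feasibility problem; viscosity algorithm; CQ algorithm; perturbation resilience; orthogonal series; Rademacher–Menshov theorem

**MSC:** 47H09; 47J25; 42C15; 65K10

## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are closed convex sets, and $A:H_1\to H_2$ is a nonzero bounded linear operator. We consider the *split feasibility problem*

$$\text{find } x\in C \text{ with } Ax\in Q, \tag{1}$$

and always assume that its solution set $S$ is nonempty. Put

$$L=\|A^*A\|,\qquad f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad V_n=P_C(I-\tau_n\nabla f).$$

In 2002, Byrne [1] introduced the CQ algorithm $x_{n+1}=V_nx_n$. In infinite dimensions it may converge only weakly, as Hundal's example [2] shows. The viscosity method of Moudafi [3] and Xu [4] restores convergence in norm.

In 2018, Duan, Zheng and Zhao [5] combined this method with the bounded perturbation resilience of Censor, Davidi and Herman [6]. They treated split common fixed point problems for averaged mappings. For problem (1), their scheme without its additional error terms is

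$$y_n=x_n+\beta_n\nu_n,\qquad x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)V_ny_n, \tag{2}$$

where $h:H_1\to H_1$ is a $\rho$-contraction and $\beta_n\ge0$. Their result is that the limit is unchanged when $\{\nu_n\}$ is bounded and $\sum\beta_n<\infty$.

The closest deterministic results known to us also restrict only the size of the perturbation. Summable errors remain the standard hypothesis for Halpern-type schemes [7], and errors of size $o(\alpha_n)$ can be handled as well [8,9]. Errors that are merely bounded lead to approximate solutions [10]. Cancellation between errors has been used in stochastic models [11,12], where the noise has conditional mean zero given the current iterate.

The viscosity term is needed because the space is infinite-dimensional, and in such a space the perturbation can take a new direction at every step. This suggests the following question.

*If the directions $\nu_n$ in (2) are orthonormal, exactly how large may the sizes $\beta_n$ be?*

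Pythagoras' theorem suggests that square summability suffices, but this is false. Although $\nu_n$ is orthogonal to the earlier perturbations, the projections can turn $x_n$ towards it.

The correct conditions come from the theory of orthogonal series. Rademacher and Menshov proved that $\sum\beta_n\varphi_n$ converges almost everywhere for every orthonormal system if $\sum\beta_n^2\log^2(n+2)<\infty$. Tandori proved that this condition is necessary for monotone coefficients (see [13]). He also characterized all admissible coefficients by a maximal-function norm [14], which Paszkiewicz [15] later described through majorizing measures.

In this paper, we divide the iterations into blocks on which the $\alpha_n$ sum to about one. For orthonormal directions, and under conditions (C1) and (C2) below, we prove the following.

- For nonincreasing sizes, (2) converges strongly on every problem if and only if the Rademacher–Menshov sums of the blocks tend to zero (Theorem 2).
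- For arbitrary sizes, (2) converges strongly on every boundedly linearly regular problem if and only if Tandori's norms of the blocks tend to zero (Theorem 2 and Corollary 1).
- For nonincreasing sizes, the perturbed CQ algorithm converges weakly on every problem if and only if the classical Rademacher–Menshov condition holds (Theorem 3).

Necessity comes from an orthant, on which the iteration is Lindley's recursion [16] and computes a maximal partial sum. The main work is to prove that, in the settings above, no other constraint is worse. We use a dyadic argument in the style of Young's integral [17] and a comparison of Gram determinants.

## 2. Preliminaries

We assume that

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $0<\underline\tau\le\tau_n\le\overline\tau<2/L$.

The function $f$ is convex, its gradient $\nabla f=A^*(I-P_Q)A$ is $L$-Lipschitz, and each $V_n$ is nonexpansive and fixes the points of $S$. We write $|b|$ for the Euclidean norm of $b\in\mathbb R^N$, $\|\cdot\|_1$ for the trace norm, and $\log$ for $\log_2$. The letter $c$ denotes positive constants that may change from line to line.

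**Definition 1.** *Vectors $\nu_j$ form a Bessel sequence if $\|\sum a_j\nu_j\|^2\le\sum a_j^2$ for all finitely supported real sequences $\{a_j\}$.*

Orthonormal sequences are Bessel sequences.

**Definition 2** ([18])**.** *Problem (1) is boundedly linearly regular (briefly, regular) if for each bounded set $B\subset C$ there is $\kappa$ such that $\operatorname{dist}(x,S)^2\le\kappa f(x)$ on $B$.*

This holds, for instance, when $A(C)$ meets the interior of $Q$.

**Definition 3.** *For $b\in\mathbb R^N$, put*

$$\mathcal R(b)=\Big(\sum_{j=1}^Nb_j^2\log^2(j+1)\Big)^{1/2},\qquad \mathcal M(b)=\sup_{\varphi}\Big\|\max_{1\le m\le N}\Big|\sum_{j=m}^Nb_j\varphi_j\Big|\Big\|_{L^2(0,1)},$$

*where $\varphi$ ranges over the orthonormal systems in $L^2(0,1)$.*

Both norms dominate $|b|$. Deleting zero entries does not change $\mathcal M(b)$, and using initial sums instead of tails changes it by at most a factor of two. The Rademacher–Menshov inequality is $\mathcal M(b)\le c\mathcal R(b)$. Tandori's theorem [13,14] states that $\sum\beta_n\varphi_n$ converges almost everywhere for every orthonormal system in $L^2(0,1)$ if and only if

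$$\sup_N\mathcal M(\beta_0,\dots,\beta_N)<\infty. \tag{3}$$

**Lemma 1** ([5], Theorem 1, without errors)**.** *Under (C1) and (C2), every sequence $\bar x_{n+1}=\alpha_nh(\bar x_n)+(1-\alpha_n)V_n\bar x_n$ converges strongly to the unique $x^*\in S$ such that $\langle x^*-h(x^*),x-x^*\rangle\ge0$ for all $x\in S$.*

**Lemma 2.** *Let $\tau\in[\underline\tau,\overline\tau]$, $y\in H_1$ and $p=P_C(y-\tau\nabla f(y))$. For $u\in C$ and $z\in S$,*

$$\|p-u\|^2\le\|y-u\|^2+2\overline\tau f(u)+\|y-p\|^2, \tag{4}$$

$$\|y-p\|^2+f(p)\le c_0\big(\|y-z\|^2-\|p-z\|^2\big), \tag{5}$$

*where $c_0$ depends only on $L,\underline\tau,\overline\tau$.*

**Proof.** The variational characterization of $P_C$ gives

$$\|p-u\|^2\le\|y-u\|^2-\|y-p\|^2+2\tau\langle\nabla f(y),u-p\rangle .$$

By convexity and the descent lemma, the inner product is at most $f(u)-f(p)+\frac L2\|y-p\|^2$. Since $\tau L<2$, we obtain (4).

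Now take $u=z$ and put $r=(I-P_Q)Ay$. Since $Az\in Q$, the inner product is at most $-\|r\|^2+\sqrt L\|r\|\|y-p\|$. Hence

$$\|y-z\|^2-\|p-z\|^2\ge\big(1-\sqrt{\tau L/2}\big)\big(\|y-p\|^2+2\tau\|r\|^2\big).$$

Together with $f(p)\le\|r\|^2+L\|y-p\|^2$, this proves (5). □

We need two facts about Gram matrices. First, if $\xi_1,\dots,\xi_N$ have Gram matrix $K$ and $\{\nu_j\}$ is a Bessel sequence, then

$$\sum_j|\langle\xi_j,\nu_j\rangle|\le\operatorname{tr}K^{1/2}. \tag{6}$$

Indeed, after changing the signs of some $\nu_j$, the left side equals $\operatorname{tr}(Y^*\Xi)$, where $\Xi,Y:\mathbb R^N\to H_1$ have columns $\xi_j,\nu_j$ and $\|Y\|\le1$.

Second, let $X(b,w)$ be the $N\times N$ matrix whose $(j,m)$ entry is $b_jw_m$ for $m\le j$ and zero otherwise. If $g_1,\dots,g_N$ are orthogonal and $\|g_m\|=w_m$, then the vectors $b_j(g_1+\dots+g_j)$ have Gram matrix $X(b,w)X(b,w)^{\mathsf T}$.

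The next lemma is essentially classical (compare [13,19]). We prove it in the form needed here.

**Lemma 3.** *Let $b\in\mathbb R^N$.*

*(i) $\mathcal M(b)=\max_{|w|=1}\|X(b,w)\|_1$. In particular, $\mathcal M(b)$ is nondecreasing in each $|b_j|$.*

*(ii) If $\nu_1,\dots,\nu_N$ are orthonormal, their span has an orthonormal basis $u_1,\dots,u_N$ such that*

$$\sum_m\Big(\Big\langle u_m,\sum_{j\ge m}b_j\nu_j\Big\rangle^+\Big)^2\ge\mathcal M(b)^2 .$$

*(iii) If $b$ is cut into consecutive pieces $b^{(i)}$, then $\mathcal M(b)^2\ge\sum_i\mathcal M(b^{(i)})^2$.*

*(iv) If $b_1\ge\dots\ge b_N\ge0$, then $\mathcal R(b)\le c\mathcal M(b)$ with an absolute constant $c$.*

**Proof.** Denote the maximum in (i) by $\mu$. Given an orthonormal system $\varphi$, put $F_m=\sum_{j\ge m}b_j\varphi_j$ and $F=\max_m|F_m|$. Partition $(0,1)$ into sets $\Omega_m$ on which $F=|F_m|$, and put $g_m=1_{\Omega_m}F_m$. The $g_m$ are orthogonal and $\sum\|g_m\|^2=\|F\|^2$. By (6),

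$$\|F\|^2=\sum_m\langle g_m,F_m\rangle=\sum_j\langle b_j(g_1+\dots+g_j),\varphi_j\rangle\le\mu\|F\|.$$

Thus $\mathcal M(b)\le\mu$.

Choose a maximizer $w\ge0$ and an orthogonal matrix $O$ with $\mu=\sum_{j,m}X(b,w)_{jm}O_{jm}$. For orthonormal $\nu_j$, put $u_m=\sum_jO_{jm}\nu_j$. Then

$$\mu=\sum_mw_m\Big\langle u_m,\sum_{j\ge m}b_j\nu_j\Big\rangle ,$$

so the Cauchy–Schwarz inequality gives (ii) with $\mu$ in place of $\mathcal M(b)$.

We may choose $\nu_j=\varphi_j\in L^2(0,1)$ so that the $u_m$ are normalized indicators of disjoint intervals. Then $\sum_m\langle u_m,F_m\rangle^2\le\|F\|^2$, whence $\mu\le\mathcal M(b)$. This proves (i) and (ii). Monotonicity follows because multiplication by a diagonal contraction does not increase the trace norm.

The trace norm of a matrix dominates the sum of the trace norms of its diagonal blocks. Optimizing over $w$ gives (iii).

The singular values of the $n\times n$ triangular matrix of ones are $\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)^{-1}$, $1\le j\le n$. By (i), a vector of $n$ ones therefore has $\mathcal M\ge c\sqrt n\log(n+1)$. Apply (iii) and monotonicity to the pieces $\{1\}$ and $(2^{k-1},2^k]$ with $2\le2^k\le N$. We obtain

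$$\mathcal M(b)^2\ge c\sum_{2^k\le N}2^k(k+1)^2b_{2^k}^2\ge c\,\mathcal R(b)^2 ,$$

which is (iv). □

The *2-variation* of $\xi_0,\dots,\xi_N$ is the maximum of $(\sum_i\|\xi_{t_i}-\xi_{t_{i-1}}\|^2)^{1/2}$ over all partitions $0=t_0<\dots<t_l=N$.

The following lemma says that paths with orthogonal increments are extremal among paths of given 2-variation. The passage from principal minors to square roots in its proof is a known device (see [20]).

**Lemma 4.** *Let $\xi_0=0,\xi_1,\dots,\xi_N$ have 2-variation at most $v$, and let $\{\nu_j\}$ be a Bessel sequence. Then*

$$\sum_{j=1}^N|b_j\langle\xi_j,\nu_j\rangle|\le v\,\mathcal M(b).$$

**Proof.** Let $\sigma_t$ be the square of the 2-variation of $\xi_0,\dots,\xi_t$, with $\sigma_0=0$. Then $\|\xi_t-\xi_s\|^2\le\sigma_t-\sigma_s$ for $s<t$. Put $w_m=(\sigma_m-\sigma_{m-1})^{1/2}$, so that $|w|\le v$.

Let $K$ be the Gram matrix of the vectors $b_j\xi_j$, and let $K'=X(b,w)X(b,w)^{\mathsf T}$. Fix $F=\{t_1<\dots<t_l\}\subset\{1,\dots,N\}$ and put $t_0=0$. The Gram determinant of the $\xi_{t_i}$ equals that of their successive differences. By Hadamard's inequality, the principal minors satisfy

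$$\det K_F\le\prod_ib_{t_i}^2\|\xi_{t_i}-\xi_{t_{i-1}}\|^2\le\prod_ib_{t_i}^2(\sigma_{t_i}-\sigma_{t_{i-1}})=\det K'_F .$$

The last equality holds because $K'$ comes from a path with orthogonal increments.

Expanding in principal minors gives $\det(I+u^{-2}K)\le\det(I+u^{-2}K')$ for every $u>0$. Since $\int_0^\infty\ln(1+\lambda u^{-2})\,du=\pi\sqrt\lambda$ for $\lambda\ge0$, it follows that

$$\operatorname{tr}K^{1/2}=\frac1\pi\int_0^\infty\ln\det(I+u^{-2}K)\,du\le\operatorname{tr}(K')^{1/2}=\|X(b,w)\|_1\le v\,\mathcal M(b).$$

Now apply (6). □

**Lemma 5.** *Let $p_0,\dots,p_n\in H_1$, $b\in\mathbb R^n$ and $\omega_r,\phi_s,\lambda\ge0$. Let $\{\nu_r\}$ be a Bessel sequence, and put*

$$G(s,t)=\sum_{s<r\le t}b_r\langle p_{r-1}-p_s,\nu_r\rangle . \tag{7}$$

*(i) Suppose that $\|p_t-p_s\|^2\le\lambda|G(s,t)|+\sum_{s<r\le t}\omega_r$ for all $s<t$. Then the 2-variation $v$ of $\{p_t\}$ satisfies*

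$$v\le2\lambda\mathcal M(b)+\Big(\sum_r\omega_r\Big)^{1/2},\qquad|G(0,n)|\le v\,\mathcal M(b).$$

*(ii) Suppose that $\|p_t-p_s\|^2\le2|G(s,t)|+\sum_{s<r\le t}\omega_r+(t-s)\phi_s$ for all $s<t$. If $l$ is an integer with $2^l\ge2n$, then*

$$|G(0,n)|\le l|b|\big(l|b|+\sqrt D\big),\qquad\text{where } D=\sum_r\omega_r+\sum_{s<n}\phi_s+n\phi_0 .$$

**Proof.** (i) Take a partition $\{t_i\}$ attaining $v$. Put $\xi_0=\xi'_0=0$, and for $t_{i-1}<r\le t_i$ put

$$\xi_r=p_{r-1}-p_0,\qquad\xi'_r=p_{t_{i-1}}-p_0.$$

Both sequences have 2-variation at most $v$. Lemma 4 gives $|G(0,n)|\le v\mathcal M(b)$ and

$$\sum_i|G(t_{i-1},t_i)|\le\sum_r|b_r\langle\xi_r-\xi'_r,\nu_r\rangle|\le2v\mathcal M(b).$$

Hence $v^2\le2\lambda v\mathcal M(b)+\sum_r\omega_r$, and (i) follows.

(ii) Extend $p$ to $\mathbb Z$ by the constants $p_0$ and $p_n$, and extend $b$ and $\omega$ by zero. Put $W_t=\sum_{r\le t}b_r\nu_r$ and

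$$a_j^2=2^{-j}\sum_{s\in\mathbb Z}\|p_{s+2^j}-p_s\|^2,\qquad g_j=2^{-j}\sum_{s\in\mathbb Z}|G(s,s+2^j)| .$$

The Bessel property gives $2^{-j}\sum_s\|W_{s+2^j}-W_s\|^2\le|b|^2$. For $s<u<t$, we have

$$G(s,t)=G(s,u)+G(u,t)+\langle p_u-p_s,W_t-W_u\rangle .$$

Take $u=s+2^j$ and $t=s+2^{j+1}$, and sum over $s$. The Cauchy–Schwarz inequality yields

$$g_0=0,\qquad g_{j+1}\le g_j+\tfrac12a_j|b| .$$

Next, apply the hypothesis to the nonempty intersections of $[s,s+2^j]$ with $[0,n]$. Its last term is at most $2^j\phi_s$ for $0\le s<n$, at most $n\phi_0$ for $-2^j<s<0$, and zero otherwise. Summing over $s$ gives $a_j^2\le2g_j+D$.

With $a=\max_{j\le l}a_j$, these estimates give $2g_j\le al|b|$ for $j\le l$, and $a^2\le al|b|+D$. Therefore $a\le l|b|+\sqrt D$.

Finally, $G(s,s+2^l)=G(0,n)$ for $n-2^l\le s\le0$, and there are at least $2^{l-1}$ such $s$. Thus $|G(0,n)|\le2g_l\le al|b|$. □

## 3. The Main Results

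We first estimate the total correlation between the iterates and the perturbations. The vectors $d_t$ below will carry the viscosity term, and the case $\theta=0$ covers the unperturbed algorithm.

**Proposition 1.** *Let $z\in S$, $R>0$, $\theta\in\{0,1\}$ and $b\in\mathbb R^N$. Let $\{\nu_t\}$ be a Bessel sequence, and let $\tau_t\in[\underline\tau,\overline\tau]$. Suppose that*

$$y_t=p_{t-1}+d_t+\theta b_t\nu_t,\qquad p_t=P_C(y_t-\tau_t\nabla f(y_t))\qquad(1\le t\le N),$$

*where $\max_{0\le t\le N}\|p_t-z\|\le R$ and $\sum_t\|d_t\|\le R$. Take $\Lambda=\mathcal R(b)$; if the problem is regular, one may instead take $\Lambda=\mathcal M(b)$. If $\Lambda\le R$, then*

$$\Big|\sum_{t=1}^Nb_t\langle p_{t-1}+d_t-z,\nu_t\rangle\Big|\le cR\Lambda . \tag{8}$$

*The constant depends only on $L,\underline\tau,\overline\tau$ and, in the second case, on the constant $\kappa$ for the set $\{x\in C:\|x-z\|\le R\}$.*

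**Proof.** Put $\Gamma=|\sum_tb_t\langle p_{t-1}-z,\nu_t\rangle|$. Since $\sum_t|b_t|\|d_t\|\le R\Lambda$, it suffices to bound $\Gamma$.

**Step 1.** We derive an energy estimate. Whenever $\|u-z\|\le R$,

$$\|y_t-u\|^2\le\|p_{t-1}-u\|^2+2\theta b_t\langle p_{t-1}-u,\nu_t\rangle+6R\|d_t\|+2b_t^2 . \tag{9}$$

Set $\omega_t=6R\|d_t\|+2b_t^2+\|y_t-p_t\|^2$. Combine (5) with (9) for $u=z$, and sum over $t$. This gives

$$E:=\sum_{t=1}^N\big(\omega_t+f(p_t)\big)\le c(R^2+\Gamma). \tag{10}$$

If also $u\in C$, then (4) and (9) give, for $1\le s<t\le N$,

$$\|p_t-u\|^2\le\|p_s-u\|^2+2\Big|\sum_{s<r\le t}b_r\langle p_{r-1}-u,\nu_r\rangle\Big|+\sum_{s<r\le t}\omega_r+2\overline\tau(t-s)f(u). \tag{11}$$

In the next two steps, with $G$ as in (7), we show that

$$\Gamma\le c\Lambda\big(R+\sqrt E\big). \tag{12}$$

**Step 2.** Let $\Lambda=\mathcal R(b)$. Taking $u=p_s$ in (11) gives the hypothesis of Lemma 5(ii), with $\phi_s=2\overline\tau f(p_s)$.

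For $2^k\le N$, let $s_k$ minimize $\phi_s$ over the set $I_k$ of integers in $[2^k,2^{k+1})\cap[1,N]$. For the first $k$ with $2^k>N$, put $s_k=N$. Then $s_0=1$ and $s_{k+1}-s_k\le3\,\#I_k\le3\cdot2^k$. In particular,

$$(s_{k+1}-s_k)\phi_{s_k}\le3\sum_{s\in I_k}\phi_s .$$

Apply Lemma 5(ii) on each nontrivial interval $[s_k,s_{k+1}]$, with $l=k+3$. By the last inequality, the corresponding quantities $D_k$ satisfy $\sum_kD_k\le cE$.

Put $B_k^2=\sum_{s_k<r\le s_{k+1}}b_r^2$. Since $k+3\le4\log(r+1)$ for $r>s_k$, we have

$$\sum_k(k+3)^2B_k^2\le16\Lambda^2,\qquad\sum_kB_k\le4\Lambda,$$

where the second bound follows from the first by the Cauchy–Schwarz inequality. Consequently,

$$\Gamma\le R|b_1|+\sum_k\big(|G(s_k,s_{k+1})|+RB_k\big)\le5R\Lambda+16\Lambda^2+4\Lambda\sqrt{cE}.$$

This proves (12) in the first case.

**Step 3.** Let the problem be regular and let $\Lambda=\mathcal M(b)$. Take $u=P_Sp_s$ in (11). Then $\|u-z\|\le R$, $f(u)=0$ and $\|p_s-u\|^2\le\kappa f(p_s)$. Moreover,

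$$2\Big|\sum_{s<r\le t}b_r\langle p_{r-1}-u,\nu_r\rangle\Big|\le2|G(s,t)|+\|p_s-u\|^2+\sum_{s<r\le t}b_r^2 .$$

Using $\|p_t-p_s\|^2\le2\|p_t-u\|^2+2\|p_s-u\|^2$, we obtain

$$\|p_t-p_s\|^2\le4|G(s,t)|+\sum_{s<r\le t}\big(3\omega_r+6\kappa f(p_{r-1})\big).$$

Lemma 5(i), applied to $p_1,\dots,p_N$, gives $|G(1,N)|\le\Lambda(8\Lambda+c\sqrt E)$. Since $\Gamma\le2R|b|+|G(1,N)|$, we again obtain (12).

**Step 4.** By (10) and (12), $\Gamma\le c\Lambda(R+\sqrt\Gamma)$. As $\Lambda\le R$, it follows that $\Gamma\le cR\Lambda$. □

Now put $n_0=0$, and let $n_{k+1}$ be the least integer such that $\sum_{n_k\le n<n_{k+1}}\alpha_n\ge1$. On each block $J_k=\{n_k,\dots,n_{k+1}-1\}$, the sum of the $\alpha_n$ lies in $[1,2)$. Define

$$\mathcal R_k=\Big(\sum_{n\in J_k}\beta_n^2\log^2(n-n_k+2)\Big)^{1/2},\qquad\mathcal M_k=\mathcal M\big((\beta_n)_{n\in J_k}\big).$$

**Theorem 1.** *Assume (C1) and (C2), and let $\{\nu_n\}$ be a Bessel sequence. Suppose that one of the following holds:*

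*(i) $\mathcal R_k\to0$;*

*(ii) problem (1) is regular and $\mathcal M_k\to0$.*

*Then every sequence generated by (2) converges strongly to the point $x^*$ of Lemma 1.*

**Proof.** Write $\Lambda_k$ for $\mathcal R_k$ or $\mathcal M_k$, according to the case. Fix an unperturbed sequence $\{\bar x_n\}$, and put

$$z=x^*,\qquad R_0=2+\sup_n\|\bar x_n-z\|,\qquad R=4R_0+2\|h(z)-z\| .$$

The mapping $\alpha_nh+(1-\alpha_n)V_n$ has Lipschitz constant at most $q_n=1-(1-\rho)\alpha_n$, and $\prod_nq_n=0$. Hence the distance between any two sequences obeying (2) from some index on tends to zero. We may therefore restart (2) at $x_{n_{k_0}}=\bar x_{n_{k_0}}$, with $k_0$ as large as we wish. Put $\Delta_n=x_n-\bar x_n$.

**Step 1.** We estimate the error on one block. Suppose that $\Lambda_k\le1$, that $m\in J_k$, and that $\|\Delta_n\|\le1$ for $n_k\le n\le m$. For these $n$,

$$\|V_ny_n-z\|\le\|y_n-z\|\le R_0,\qquad\|h(y_n)-V_ny_n\|\le R/2 .$$

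Apply Proposition 1 with $\theta=1$, $p_0=x_{n_k}$ and $d_1=0$. For $n=n_k+t-1$, take

$$b_t=\beta_n,\qquad p_t=V_ny_n,\qquad d_{t+1}=\alpha_n\big(h(y_n)-V_ny_n\big).$$

Then $p_{t-1}+d_t=x_n$ and $\sum\|d_t\|\le R$. Apply the proposition also to $\{\bar x_n\}$, with $\theta=0$. Subtracting, we see that the numbers

$$\sigma_n=2\beta_n\langle\Delta_n,\nu_n\rangle+\beta_n^2\|\nu_n\|^2$$

satisfy $|\sum_{n=n_k}^l\sigma_n|\le c\Lambda_k$ for every $l\in[n_k,m]$.

We also have $\|\Delta_{n+1}\|^2\le q_n(\|\Delta_n\|^2+\sigma_n)$. The weights $\prod_{j=n}^mq_j$ lie in $[0,1]$ and increase with $n$. Iteration and summation by parts therefore give

$$\|\Delta_{m+1}\|^2\le\Big(\prod_{j=n_k}^mq_j\Big)\|\Delta_{n_k}\|^2+c_1\Lambda_k, \tag{13}$$

where $c_1$ does not depend on $k$, $m$ or $k_0$.

**Step 2.** We pass from block to block. Put $q=e^{-(1-\rho)}$, so that $\prod_{j\in J_k}q_j\le q<1$. Choose $k_0$ such that $\Lambda_k\le1$ and $c_1\Lambda_k\le(1-q)/2$ for all $k\ge k_0$.

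Induction with (13) shows that $\|\Delta_{n_k}\|^2\le1/2$ for $k\ge k_0$ and that $\|\Delta_n\|\le1$ for $n\ge n_{k_0}$. Thus (13) holds on all these blocks, and

$$\|\Delta_{n_{k+1}}\|^2\le q\|\Delta_{n_k}\|^2+c_1\Lambda_k .$$

Since $\Lambda_k\to0$, we get $\Delta_{n_k}\to0$, and then $\Delta_n\to0$ by (13). Lemma 1 completes the proof. □

**Remark 1.** Condition (i) holds for every choice of $\{\alpha_n\}$ in (C1) when $\sum\beta_n^2\log^2(n+2)<\infty$. Summable errors, such as those in [5], may also be added to (2). They move the iterates by amounts $\delta_n$ with $\delta_{n+1}\le q_n\delta_n+\varepsilon_n$ and $\sum\varepsilon_n<\infty$, so $\delta_n\to0$.

The converse needs only one constraint.

**Proposition 2.** *Let $\{\nu_n\}\subset H_1$ be orthonormal, $\beta_n\ge0$ and $\alpha_n\in[0,1)$. Let $J_k=\{n_k,\dots,n_{k+1}-1\}$ be any partition of the nonnegative integers into consecutive finite blocks. There is a closed convex cone $C\subset H_1$ such that the sequence*

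$$x_0=0,\qquad x_{n+1}=(1-\alpha_n)P_C(x_n+\beta_n\nu_n)$$

*satisfies*

$$\|x_{n_{k+1}}\|\ge\mathcal M\big((\beta_n)_{n\in J_k}\big)\prod_{n\in J_k}(1-\alpha_n)\qquad(k\ge0).$$

**Proof.** For $n\in J_k$, put $b_n=\beta_n\prod_{n\le i<n_{k+1}}(1-\alpha_i)$. Apply Lemma 3(ii) to these coefficients on each block. We obtain orthonormal bases $\{u_m\}_{m\in J_k}$ of the mutually orthogonal spaces $\operatorname{span}\{\nu_n:n\in J_k\}$. Let

$$C=\{x\in H_1:\langle x,u_m\rangle\ge0\text{ for all }m\}.$$

The projection $P_C$ replaces each coordinate $\langle x,u_m\rangle$ by its positive part. Therefore $\langle x_n,u_m\rangle\ge0$ and

$$\langle x_{n+1},u_m\rangle\ge(1-\alpha_n)\langle x_n+\beta_n\nu_n,u_m\rangle .$$

For $m\in J_k$, iterate this inequality from $n=m$ to the end of the block. This gives

$$\langle x_{n_{k+1}},u_m\rangle\ge\Big\langle u_m,\sum_{m\le n<n_{k+1}}b_n\nu_n\Big\rangle^+ .$$

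Squaring and summing over $m\in J_k$ yields $\|x_{n_{k+1}}\|\ge\mathcal M((b_n)_{n\in J_k})$. The claim follows from the monotonicity of $\mathcal M$. □

The sequence in Proposition 2 is (2) with $H_2=Q=H_1$, $A=I$ and $h=0$. This problem is regular, since $S=C$, and its point $x^*$ is $0$.

Fix $\{\alpha_n\}$. We call $\{\beta_n\nu_n\}$ *harmless* for a given problem (1) if (2) converges strongly to $x^*$ for every contraction $h$, every $x_0$ and all step sizes satisfying (C2).

**Theorem 2.** *Assume (C1), and fix an orthonormal sequence $\{\nu_n\}\subset H_1$.*

*(i) For arbitrary $\beta_n\ge0$, the perturbation is harmless for every regular problem (1) in $H_1$ if and only if $\mathcal M_k\to0$.*

*(ii) For nonincreasing $\beta_n\ge0$, the perturbation is harmless for every problem (1) in $H_1$ if and only if $\mathcal R_k\to0$.*

**Proof.** Sufficiency is Theorem 1. For large $k$ we have $\alpha_n\le1/2$ on $J_k$, and hence $\prod_{n\in J_k}(1-\alpha_n)\ge e^{-4}$. If the perturbation is harmless for the problem of Proposition 2, then $\mathcal M_k\le e^4\|x_{n_{k+1}}\|\to0$. For nonincreasing sizes, Lemma 3(iv) then gives $\mathcal R_k\to0$. □

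**Corollary 1.** *Let $\{\nu_n\}\subset H_1$ be orthonormal and let $\beta_n\ge0$. The following are equivalent:*

*(a) the series $\sum\beta_n\varphi_n$ converges almost everywhere for every orthonormal system in $L^2(0,1)$;*

*(b) for every $\{\alpha_n\}$ satisfying (C1), the perturbation is harmless for every regular problem (1) in $H_1$.*

**Proof.** If (a) holds, then (3) and Lemma 3(iii) give $\sum_k\mathcal M_k^2<\infty$ for any choice of blocks. Theorem 2(i) implies (b).

If (a) fails, then (3) fails. By the triangle inequality, it also fails for every tail of $\{\beta_n\}$. We can thus choose consecutive blocks with $\#J_k\ge k+2$ and $\mathcal M_k\ge k$. Put $\alpha_n=1/\#J_k$ for $n\in J_k$. These parameters satisfy (C1) and generate exactly the chosen blocks, so (b) fails by Theorem 2(i). □

The same estimates apply without the viscosity term.

**Theorem 3.** *Assume (C2), and consider the perturbed CQ algorithm $x_{n+1}=V_n(x_n+\beta_n\nu_n)$.*

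*(i) If $\{\nu_n\}$ is a Bessel sequence and $\sum\beta_n^2\log^2(n+2)<\infty$, then $\{x_n\}$ converges weakly to a point of $S$.*

*(ii) If $\{\nu_n\}$ is orthonormal, $\beta_n\ge0$ is nonincreasing and $\sum\beta_n^2\log^2(n+2)=\infty$, then $\{x_n\}$ is unbounded for some problem (1) and $x_0=0$.*

**Proof.** (i) Fix $z\in S$, and put

$$\Lambda_n^2=\sum_{j\ge n}\beta_j^2\log^2(j+2),\qquad\sigma_n=2\beta_n\langle x_n-z,\nu_n\rangle+\beta_n^2\|\nu_n\|^2.$$

By (5),

$$\|x_{n+1}-z\|^2+c_0^{-1}f(x_{n+1})\le\|x_n-z\|^2+\sigma_n . \tag{14}$$

Let $R_N=\max\{\Lambda_0,\|x_0-z\|,\dots,\|x_N-z\|\}$. Proposition 1 with $d_t=0$, together with (14), gives

$$R_N^2\le\|x_0-z\|^2+cR_N\Lambda_0+\Lambda_0^2,$$

where $c$ is independent of $N$. Hence $R=\sup_NR_N$ is finite.

Starting Proposition 1 at the index $n$ now gives $|\sum_{j=n}^m\sigma_j|\le cR\Lambda_n$ for all $m\ge n$. Thus $\sum\sigma_n$ converges. By (14), $\|x_n-z\|$ converges and $f(x_n)\to0$.

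Since $x_n\in C$ for $n\ge1$ and $f$ is weakly lower semicontinuous, every weak cluster point belongs to $S$. Opial's lemma [21] gives weak convergence.

(ii) By Lemma 3(iv), condition (3) fails. Choose blocks with $\mathcal M_k\ge k$ as in Corollary 1, and apply Proposition 2 with $\alpha_n=0$. □

**Remark 2.** The orthant is extremal up to a constant. Let $\nu_1,\dots,\nu_N$ be orthonormal, $b_t\ge0$, $p_0=0$ and $p_t=P_C(p_{t-1}+b_t\nu_t)$. Taking the supremum over all closed convex sets containing $0$, we have

$$\mathcal M(b)\le\sup_C\|p_N\|\le5\,\mathcal M(b).$$

The lower bound is the construction of Proposition 2 on one block. For the upper bound, nonexpansiveness gives $\|p_t-p_s\|^2\le2G(s,t)+\sum_{s<r\le t}b_r^2$, and Lemma 5(i) applies.

## 4. Examples

The first example makes the criterion explicit for the usual parameters.

**Example 1.** Let $\alpha_n=(n+2)^{-a}$ with $0<a\le1$. Let $\{\nu_n\}$ be orthonormal and $\{\beta_n\}$ nonincreasing. For large $k$, we have $n_{k+1}\asymp n_k$ and $\#J_k\asymp n_k^a$. Hence $\mathcal R_k$ lies between constant multiples of $\beta_{n_{k+1}}n_k^{a/2}\log n_k$ and $\beta_{n_k}n_k^{a/2}\log n_k$.

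By Theorem 2(ii), the perturbation is harmless for every problem if and only if

$$\beta_n=o\Big(\frac1{n^{a/2}\log n}\Big).$$

For instance, take $a=1$ and $\beta_n=(n+2)^{-1/2}\log^{-s}(n+2)$ with $s\ge0$. These sizes are never summable and never $o(\alpha_n)$. They are square summable exactly when $s>1/2$. They preserve strong convergence of (2) on every problem exactly when $s>1$, and weak convergence of the CQ algorithm on every problem exactly when $s>3/2$.

The second example shows that regularity cannot be removed from Theorem 2(i) or Corollary 1.

**Example 2.** Hundal [2] (see also [22]) constructed a closed convex cone $C$ and a closed hyperplane $Q$ in $\ell^2$ with $C\cap Q=\{0\}$. They have the property that some orbit $w_{n+1}=P_CP_Qw_n$ converges to $0$ weakly but not strongly. The norms $\|w_n\|$ are nonincreasing, so they have a positive lower bound.

Take $A=I$, $\tau_n=1$ and $h=0$. Then $V_n=P_CP_Q$ is positively homogeneous and $x^*=0$.

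Since $w_n/\|w_n\|\rightharpoonup0$, the Gram–Schmidt process provides indices $1\le m_1<m_2<\cdots$ and orthonormal vectors $\nu_{m_i}$ with

$$\big\|\nu_{m_i}-w_{m_i}/\|w_{m_i}\|\big\|\le2^{-i}.$$

After passing to a subsequence, we can complete these vectors to an orthonormal sequence $\{\nu_n\}$. Put $\alpha_{m_i}=\beta_{m_i}=1/(i+1)$. For all other $n$, put $\alpha_n=2^{-n-1}$ and $\beta_n=0$.

Then (C1) holds. Deleting the zero coefficients and applying the Rademacher–Menshov inequality shows that (3) holds. In particular, $\mathcal M_k\to0$.

Start (2) at $0$, and let $\tilde x_n$ be the sequence obtained by replacing $\nu_{m_i}$ with $w_{m_i}/\|w_{m_i}\|$. The change is summable, so $\|x_n-\tilde x_n\|\to0$. By homogeneity, $\tilde x_n=\lambda_nw_n$, where

$$\lambda_0=0,\qquad\lambda_{n+1}=(1-\alpha_n)\big(\lambda_n+\beta_n/\|w_n\|\big).$$

Over the range $m_i\le n<m_{2i}$, we have $\sum\beta_n\ge1/2$ and $\prod(1-\alpha_n)\ge1/4$. Hence $\lambda_{m_{2i}}\ge1/(8\|w_0\|)$ for every $i$. Thus $\{x_n\}$ does not converge strongly to $x^*$.

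## 5. Conclusions

For split feasibility problems, orthonormal perturbations may be far larger than the summable ones allowed in [5]. The exact limits are the Rademacher–Menshov condition for nonincreasing sizes and, on regular problems, Tandori's condition for arbitrary sizes. The viscosity term localizes both conditions to blocks on which its parameters sum to about one.

Two cases remain open. We have no necessary and sufficient condition for nonmonotone sizes without regularity, where Example 2 shows that Tandori's condition is insufficient. Also, inequality (4) relies on the convex function $f$ and the projection $P_C$, so our theorems make no claim about the general averaged mappings considered in [5].
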